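# Hidden Labels in Random Field Models: Connectedness Is Local in the Plane but Not in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The connectivity potentials of Nowozin and Lampert couple all pixels of an image. We ask whether the resulting distributions are nevertheless marginals of ordinary pairwise random fields on the same graph, with a bounded number of hidden labels per pixel. On planar graphs of bounded degree they are, and the hidden labels can be uniquely determined by the segmentation. On the square grid, one fixed label set suffices for *every* prior on the number of components. The main tool is a system of local constraints that has exactly one solution and marks exactly one point in each component. It also gives nonnegative finite-state local forms of the planar random-cluster and loop models for all positive weights. The grid result extends to volumes with two slices and fails for three. On an $n\times n\times d$ grid with $3\le d\le n$, every bounded prior that distinguishes two positive component counts needs $n^{\Theta(1)}$ hidden labels.

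**Key words.** Markov random fields, connectivity priors, hidden variables, unambiguous tiling systems, random-cluster model

**AMS subject classifications.** 60G60, 05C10, 68Q45, 68U10

## 1. Introduction.

Let $G=(V,E)$ be a connected graph. For a segmentation $\boldsymbol y\in\{0,1\}^V$, let $k(\boldsymbol y)$ be the number of components of the subgraph induced by the foreground $\{i:y_i=1\}$. We study distributions

$$p(\boldsymbol y)=\frac1Z\exp(-\mathcal E(\boldsymbol y))\,f(k(\boldsymbol y)),\tag{1.1}$$

where $\mathcal E$ is a sum of finite unary and pairwise potentials on $G$, and $f:\{0,1,2,\dots\}\to[0,\infty)$ is a *component prior*.

Both potentials of Nowozin and Lampert [10] are of this kind. The hard potential has $f(k)=1$ for $k\le1$ and $f(k)=0$ otherwise. The soft potential charges $w$ times the largest violation of a vertex-separator inequality. That violation is $1$ for every disconnected binary labeling, so the soft potential has $f(k)=1$ for $k\le1$ and $f(k)=e^{-w}$ otherwise.

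*Hidden labels.* The motivation in [10] is that local interactions cannot express connectedness. We ask whether this remains so when each vertex also carries a hidden label $h_i\in\{1,\dots,q\}$. A *hidden field for $f$ with $q$ labels* is a product of nonnegative factors

$$W(\boldsymbol y,\boldsymbol h)=\prod_{i\in V}\theta_i(y_i,h_i)\prod_{(i,j)\in E}\theta_{ij}(y_i,h_i,y_j,h_j)\tag{1.2}$$

such that

$$\sum_{\boldsymbol h}W(\boldsymbol y,\boldsymbol h)=f(k(\boldsymbol y))\qquad\forall\,\boldsymbol y.\tag{1.3}$$

Let $q(G,f)$ be the least such $q$. Since $\exp(\pm\mathcal E)$ can be absorbed into the factors, this is also the least number of hidden labels with which (1.1) is the marginal of a pairwise field on $G$.

*Unambiguous fields.* A hidden field is *unambiguous* if for each $\boldsymbol y$ at most one $\boldsymbol h$ has positive weight. The sum in (1.3) is then also a maximum. A single pairwise model thus reproduces the partition function, the marginals, and the maximum a posteriori (MAP) labelings of (1.1).

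*Main result.* Let $G_{n,d}$ be the $n\times n\times d$ nearest-neighbor grid. We say that $f$ is of *Potts type* if $f(k)=\sum_{s=1}^{S}c_ss^k$ for all $k\ge1$, with $S$ finite and the $c_s$ real.

**Theorem 1.1.** *There are absolute constants $q_0,c,C>0$ with the following properties.*

(a) *For $d\le2$ and all $n$, every prior $f$ has an unambiguous hidden field on $G_{n,d}$ with $q_0$ labels.*

(b) *Suppose that $f$ grows at most exponentially and is not of Potts type. Then, for all sufficiently large $n$ and all $3\le d\le n$,*
$$n^{c}\le q(G_{n,d},f)\le n^{C}.$$

Part (b) covers every bounded $f$ that is not constant on $k\ge1$. This includes the hard potential and the soft potential with $w\ne0$. It also covers $f(k)=\lambda^k$ for every noninteger $\lambda>0$.

### 1.1. Related work.

Connectivity priors have mostly been studied through optimization. Vicente, Kolmogorov, and Rother [15] use a graph cut heuristic. Nowozin and Lampert [10] use cutting planes, and Wang, Buchanan, and Butenko [16] analyze the underlying polytope further. Rother et al. [14] reduce higher-order potentials to pairwise ones, but their auxiliary variables interact with a whole clique.

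The closest earlier result is Reinhardt's theorem [13] that connected pictures are recognized by a finite tiling system. Williams [17] gives a related integer program based on a spanning tree and its planar dual. Such constructions provide *some* certificate for each connected image, which is enough for minimization. Equation (1.3) also requires control of the total weight of the certificates, and soft priors require this for disconnected images too. We retain the idea of interlocking trees and obtain a unique certificate for every image. In particular, connected pictures are unambiguously recognizable in the sense of Anselmo et al. [1], who show that this is a stronger property than recognizability. Our counter in section 3.1 follows Reinhardt's idea of placing different binary scales on different grid lines [13].

The weight $\lambda^k$ is that of the random-cluster model [4]. Its classical local forms are the Potts model for integer $\lambda$, the height models of Pasquier [11] for a discrete set of $\lambda$, and the arrow model of Baxter, Kelland, and Wu [2], whose local weights are complex for $\lambda<4$. We know of no earlier finite-state local form that is nonnegative for all $\lambda>0$.

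Uniqueness within one region comes from Kauffman's clock theorem [6], in the form given by Propp [12]. The new step is to couple the regions so that each chooses the roots of those nested inside it. Our lower bound uses the rank method, as in [1, 5], and a matrix factorization from [3, 9]. For MAP inference we use a recent theorem of Zhang [18].

Section 2 constructs the certificate, and section 3 turns it into potential functions. Section 4 treats volumes, and section 5 states what remains open.

## 2. A unique certificate for planar loops.

The boundary of a planar segmentation is a family of disjoint loops. Our aim is to select one edge on each loop by local constraints that leave no freedom. We begin with a single region.

**Definition 2.1 (pairing, twist).** *Let $H$ be a simple 2-connected plane graph with a root $r$ on its outer cycle. Its* cells *are the bounded faces and the vertices other than $r$. In a* pairing*, every edge points to an incident cell, and every cell is the target of exactly one edge.*

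*A* twist *consists of a vertex $v$ and edges $e,e'$, with $e'$ directly following $e$ counterclockwise around $v$, such that $e$ points to $v$ and $e'$ points to the face in the angle from $e$ to $e'$.*

**Lemma 2.2 (see [6, 12]).** *For every such $H$ and $r$, exactly one pairing has no twist.*

Appendix A gives a direct proof.

Now fix a simple 2-connected plane graph $\Gamma$ of maximum degree at most three, and a vertex $r_0$ on its outer cycle. A *loop family* $L$ is a set of vertex-disjoint cycles of $\Gamma$ that avoid the outer cycle.

Cut the plane open along every loop. The loop is replaced by two parallel copies bounding a thin annulus, its *slit*. Any other edge at a vertex of the loop stays attached to the copy on its own side. We call the resulting plane graph $\Gamma_L$. Its faces are the faces of $\Gamma$ and the slits.

**Definition 2.3 (certificate).** *A certificate for $L$ consists of a direction for each loop, which distinguishes its left and right copies, and a target for each edge of $\Gamma_L$. The target is an endpoint, an incident bounded face of $\Gamma$, or, for an edge of a right copy, the adjacent slit.*

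*A loop edge is* marked *if its right copy points to the slit. The* roots *are $r_0$ and the left copies of the heads of the marked edges. We require the following.*

(C1) *Every bounded face of $\Gamma$ and every nonroot vertex of $\Gamma_L$ is the target of exactly one edge. No edge points to a root.*

(C2) *There is no twist.*

These data can be stored on the edges of $\Gamma$. An edge outside the loops has at most $4$ states, and a loop edge has at most $2\cdot3\cdot4=24$. Each condition, including consistency of the directions, involves only the edges at one vertex or around one face of $\Gamma$.

No condition limits the number of marks on a loop or says which side of it is the inside. Both turn out to be forced.

**Theorem 2.4 (unique certificate).** *Every loop family has exactly one certificate. In it, every loop runs counterclockwise and has exactly one marked edge.*

*Proof.* The loops divide the disc bounded by the outer cycle into regions. Each region corresponds to one component of $\Gamma_L$, which we call a *piece*.

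A piece is the union of the boundary cycles of the faces of $\Gamma$ in its region. These cycles can be ordered so that each after the first shares an edge with an earlier one. Hence every piece is 2-connected. The outer cycle of a piece is either that of $\Gamma$ or the inner copy of a loop. Its bounded faces are faces of $\Gamma$ and *holes*, each hole being bounded by the outer copy of a loop.

Suppose a certificate is given. Let $\kappa(\ell)$ be the number of marks on the loop $\ell$, taken with a plus sign if $\ell$ runs counterclockwise and a minus sign otherwise. Consider the piece $H$ just inside $\ell$, with holes belonging to $\ell_1,\dots,\ell_b$. Let $H$ have $n_0$ vertices and $n_1$ edges, and let its region contain $n_2$ faces of $\Gamma$. Counting edges by their targets, (C1) gives

$$n_1=n_0+n_2+\#\{\text{edges of }H\text{ pointing to slits}\}-\#\{\text{roots in }H\}.$$

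Each mark produces one pointer to the slit on the right copy of its loop and one root on the left copy. The left copy is the inner one exactly when the loop runs counterclockwise. Since $H$ contains the inner copy of $\ell$ and the outer copies of the $\ell_i$, we obtain

$$n_1=n_0+n_2-\kappa(\ell)+\sum_{i=1}^b\kappa(\ell_i).$$

Euler's formula for $H$ reads $n_0-n_1+n_2+b=1$. Therefore

$$\kappa(\ell)-1=\sum_{i=1}^b\bigl(\kappa(\ell_i)-1\bigr).\tag{2.1}$$

Induction from the innermost loops outward gives $\kappa(\ell)=1$ for all $\ell$. This proves the second assertion.

It follows that every piece has exactly one root, which lies on its outer cycle. Read a pointer to a slit as a pointer to the corresponding hole. The targets in each piece then form a pairing without twists, and by Lemma 2.2 this pairing is determined by the root. The pairing determines the mark on the loop of each hole, and that mark determines the root of the piece inside. The outermost piece has the fixed root $r_0$, so induction from the outside inward proves uniqueness.

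For existence, direct all loops counterclockwise and carry out the same recursion, taking in each piece the pairing from Lemma 2.2. Every hole receives one pointer, so every piece receives one root on its outer cycle. Conditions (C1) and (C2) hold piece by piece. ∎

Giving weight $\lambda$ to each marked edge now produces the total weight $\lambda^{|L|}$. Thus the loop model on a finite honeycomb patch, with any loop weight $\lambda>0$, is in weight-preserving bijection with a nonnegative local model having at most $28$ states per edge.

## 3. From certificates to pairwise potentials.

In this section, "bounded" means bounded in terms of the maximum degree of $G$ alone.

**Definition 3.1 (local scheme).** *A local scheme stores at each vertex a bounded number of auxiliary variables with bounded ranges. Each of its constraints involves the input and the auxiliary variables within bounded distance of some vertex. For every input, exactly one assignment satisfies all constraints.*

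**Lemma 3.2.** *Suppose that, at the solution of a local scheme with input $\boldsymbol y$, the value $f(k(\boldsymbol y))$ is a product of nonnegative factors, each depending on the variables at one vertex. Then $f$ has an unambiguous hidden field with a bounded number of labels. If ranges of size $R\ge2$ are allowed, then $R^{O(1)}$ labels suffice.*

*Proof.* Let $\rho$ bound the radii of the constraints. The label $h_i$ holds a copy of all variables, including inputs, within distance $\rho$ of $i$. Pairwise factors require neighboring copies to agree. Since balls are connected, all copies of a variable then agree. The unary factor at $i$ checks its copy of $y_i$ and the constraints centered at $i$, and supplies the weight. ∎

To apply Theorem 2.4, we thicken $G$ into discs and bands and take the boundary of the thickened foreground as the loop family. The mark on the outer boundary of a component then selects one of its vertices.

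**Theorem 3.3 (leaders).** *Every connected planar graph $G$ has a local scheme with the following property. The input is an arbitrary subgraph $K$, given by one bit per vertex and edge. The solution contains bits $z_i$ that equal $1$ at exactly one vertex of each component of $K$, and equal $0$ elsewhere.*

The details are in Appendix A. The theorem includes planar superpixel graphs, the setting of the segmentation experiments in [10].

**Corollary 3.4.** *On a connected planar graph, the hard potential, the soft potential, and the prior $\lambda^k$ for any $\lambda>0$ have unambiguous hidden fields with a bounded number of labels.*

*Proof.* Let $K$ be the foreground subgraph. For $\lambda^k$, use the factors $\lambda^{z_i}$. For the other two priors, fix a rooted spanning tree of $G$ and impose

$$u_i=\min\Bigl\{2,\;z_i+\sum_{j\text{ child of }i}u_j\Bigr\}.$$

The root holds $\min\{2,k(\boldsymbol y)\}$ and receives the factor $f(u_{\rm root})$. Apply Lemma 3.2. ∎

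Since $K$ need not be induced, the factors $\lambda^{z_i}$ also give a nonnegative local form of the planar random-cluster model. On rectangular grids, the fixed choices can be made by rules that depend only on the nearby image border, with a comb as the spanning tree. The constraints for the hard potential then form an unambiguous tiling system.

### 3.1. Arbitrary priors on the grid.

Summing the leader bits exactly along a tree would require a growing number of labels. On the grid there is room to spread out the count.

**Lemma 3.5 (counter).** *The $n\times n$ grid has a local scheme with input $\boldsymbol z\in\{0,1\}^{n\times n}$ whose variables include bits $a_0,\dots,a_{n^2}$, such that $a_j=1$ exactly when $\sum_iz_i=j$.*

The construction is in Appendix A.

*Proof of Theorem 1.1(a).* Define a subgraph $K$ of the first slice. A pixel belongs to $K$ if it is foreground in some slice. An edge belongs to $K$ if both its ends are foreground in a common slice. These bits are local functions of $\boldsymbol y$.

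For $d\le2$, two foreground voxels over the same pixel are adjacent. Hence $K$ arises from the foreground by contracting edges, and it has $k(\boldsymbol y)$ components. Apply Theorem 3.3 and then Lemma 3.5. Give $a_j$ the weight $f(j)$ if $a_j=1$, and weight $1$ otherwise. Lemma 3.2 completes the proof. ∎

The prior enters only through unary factors, and $\boldsymbol h$ is determined by $\boldsymbol y$ independently of $f$. A training segmentation therefore makes the pairwise model fully observed. For positive $f$, the model is log-linear in the parameters $\log f(j)$.

## 4. Volumes.

With three slices, two foreground paths can cross without touching. Each half of the volume can then connect a set of terminals in an arbitrary way.

For set partitions $\pi$ and $\sigma$, let $\pi\vee\sigma$ be their finest common coarsening, and let $|\pi|$ be the number of blocks of $\pi$. Let $S(m,j)$ be the number of partitions of $m$ elements into $j$ blocks.

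**Lemma 4.1 (routing).** *Let $n\ge80$ and $3\le d\le n$. There are an even $m\ge nd/3200$, a plane $\Pi$ of $nd$ voxels separating $G_{n,d}$ into two sides, and a fixed labeling of $\Pi$ with the following property. To each partition of $\{1,\dots,m\}$ one can assign a labeling of each side, so that using $\pi$ on one side and $\sigma$ on the other gives $|\pi\vee\sigma|$ foreground components.*

Let $\Lambda$ be the linear functional on polynomials with $\Lambda(x^k)=f(k)$, and put

$$g(j)=\Lambda\bigl(x(x-1)\cdots(x-j+1)\bigr).$$

**Lemma 4.2.** *The matrix $M(\pi,\sigma)=f(|\pi\vee\sigma|)$, indexed by the partitions of $\{1,\dots,m\}$, has rank $\sum_{j:\,g(j)\ne0}S(m,j)$.*

**Lemma 4.3.** *If $f$ grows at most exponentially and is not of Potts type, then for every sufficiently large $J$ there is a $j$ with $J<j\le2J$ and $g(j)\ne0$.*

All three lemmas are proved in Appendix A.

*Proof of Theorem 1.1(b).* Take a hidden field with $q$ labels and restrict it to the labelings of Lemma 4.1. Once the hidden labels $\boldsymbol h_\Pi$ on the plane are fixed, the sum over the remaining labels splits between the two sides. Thus

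$$M(\pi,\sigma)=\sum_{\boldsymbol h_\Pi}A(\pi,\boldsymbol h_\Pi)\,A'(\sigma,\boldsymbol h_\Pi)\tag{4.1}$$

for some $A$ and $A'$, and $\operatorname{rank}M\le q^{nd}$.

For large $n$, Lemma 4.3 with $J=\lfloor m/4\rfloor$ gives a $j$ with $m/4<j\le m/2$ and $g(j)\ne0$. Placing the first $j$ elements in different blocks shows that $S(m,j)\ge j^{m-j}$. By Lemma 4.2,

$$q^{nd}\ge(m/4)^{m/2}.$$

Hence $q\ge(m/4)^{1/6400}\ge n^c$ for an absolute $c>0$ and all large $n$.

For the upper bound we use standard distance labels [8]. Number the vertices. Each foreground vertex $i$ stores a name $\nu_i\le i$ and a depth $\delta_i\ge0$, and background vertices store zeros. Adjacent foreground vertices must have equal names. If $\nu_i=i$, then $\delta_i=0$. Otherwise $i$ must have a foreground neighbor, and $\delta_i$ is one more than the least depth of such a neighbor.

In each component, a vertex of least depth must satisfy $\nu_i=i$. So the common name is the least vertex of the component, and the depths are the distances from it. The solution is therefore unique. Count the vertices with $\nu_i=i$ along a fixed spanning tree and apply $f$ at its root. All ranges have size at most $|V|+1$, so Lemma 3.2 gives $n^{O(1)}$ labels. ∎

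*Priors of Potts type.* These must be excluded from part (b). Let all vertices agree on a value $s\le S$, and give one fixed vertex the factor $c_s$. Color the foreground with $s$ colors that agree along foreground edges. Summing over the colorings gives $\sum_sc_ss^k$. One further bit along a spanning tree detects the empty foreground, whose weight can then be set separately.

This uses a number of labels independent of $n$, and the factors are nonnegative if the $c_s$ are. The rank argument did not use nonnegativity. Hence, if real factors are allowed, Potts type exactly characterizes the priors of at most exponential growth that need only boundedly many labels in volumes.

### 4.1. MAP inference.

One might hope to save labels by preserving only maxima. We use the following result of Zhang [18, Theorem 4.1]. For even $m$, consider the pairs of perfect matchings of $K_{m/2,m/2}$ whose union is connected. Any family of product sets whose union is exactly this set of pairs has $2^{\Omega(m\log m)}$ members.

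**Theorem 4.4.** *Let $f(1)>f(k)$ for all $k\ge2$, and let $3\le d\le n$. If a product (1.2) on $G_{n,d}$ satisfies $\max_{\boldsymbol h}W(\boldsymbol y,\boldsymbol h)=f(k(\boldsymbol y))$ for all $\boldsymbol y$, then $q\ge n^{\Omega(1)}$.*

*Proof.* Equation (4.1) holds with a maximum in place of the sum and with $A,A'\ge0$. No product $AA'$ exceeds $f(1)>0$. For fixed $\boldsymbol h_\Pi$, the set of pairs attaining $f(1)$ is therefore either empty or the product of the sets of maximizers of $A$ and $A'$. These at most $q^{nd}$ product sets cover exactly the pairs with $|\pi\vee\sigma|=1$. Restricting to partitions that are perfect matchings of $K_{m/2,m/2}$ gives $q^{nd}\ge2^{\Omega(m\log m)}$. ∎

## 5. Conclusions.

On planar graphs of bounded degree, the connectivity potentials of [10] define hidden pairwise random fields with boundedly many labels. On the square grid the same holds for any preference about the number of components. From three slices on, the connectivity potentials require $\Theta(\log n)$ hidden bits per voxel, for marginals and for MAP inference alike.

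These results concern exact representation. The constant $q_0$ from our proof is large, and MAP inference remains NP-hard [10, 15]. We have not determined how the linear programming relaxation of the hidden field compares with the separator relaxation. We also leave open whether Corollary 3.4 extends to surfaces of higher genus, and which Potts-type priors with coefficients of both signs have nonnegative hidden fields with boundedly many labels in volumes.

## Appendix A. Proofs.

*Proof of Lemma 2.2.* Place a node at the midpoint of each edge of $H$, at each nonroot vertex, and inside each bounded face. Join each edge node to its incident cells by *links*. This gives a plane bipartite graph $B$ whose perfect matchings are the pairings. It is connected because $H-r$ is connected.

The disc bounded by the outer cycle of $H$ is tiled by quadrilaterals $(e,v,e',F)$, one for each angle of a bounded face $F$. The interior of a cycle of $B$ is a union of tiles. None of these tiles contains $r$, since $r$ lies on the boundary of the disc and not on the cycle.

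Given a pairing, direct the matched links from edge to cell and all other links from cell to edge. Edge nodes then have outdegree one, and cells have indegree one. Reversing a directed cycle gives another pairing. A twist is exactly a tile whose boundary is a clockwise directed cycle.

*Step 1: every link lies on a directed cycle.* We use Temperley's construction [7]. Take a spanning tree of $H$ rooted at $r$, and the complementary spanning tree of the dual rooted at the outer face. Letting every edge point away from the root of its tree gives a pairing.

For a link $(e,v)$, the graph $H-v$ is connected, so some spanning tree has $v$ as a leaf attached by $e$. Its pairing contains the link. The dual of $H$ has no cut vertex either, so the same argument applies to a link $(e,F)$. Thus every link belongs to some pairing.

Now fix a pairing. An unmatched link lies on a cycle of the symmetric difference with a pairing that contains it, and this cycle is directed. Every edge node has an unmatched link, and a directed cycle entering through that link leaves through the matched one. This proves the claim.

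*Step 2: a clockwise directed cycle implies a twist.* Choose such a cycle $D$ with minimal interior, and suppose that the interior is not a single tile. Since $B$ is connected, some link inside $D$ has an end on $D$. By Step 1, it extends to a directed path $P$ inside $D$ that meets $D$ only at its first node $a$ and its last node $b$.

The node $a$ has two outgoing links, so it is a cell. The node $b$ has two incoming links, so it is an edge node. In particular $a\ne b$. Then $P$, followed by the directed arc of $D$ from $b$ to $a$, is a clockwise cycle with smaller interior. This is a contradiction.

*Step 3: uniqueness and existence.* Two different pairings differ on some cycle, which they direct in opposite ways. By Step 2, one of them has a twist.

For existence, draw the links as polygonal arcs. Weight each link by $\int x_1\,dx_2$, taken from its edge node to its cell, and choose a pairing of maximum total weight. Reversing a clockwise cycle would increase the weight by the enclosed area. So this pairing has no twist. ∎

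*Proof of Theorem 3.3.* We may assume that $G$ has an edge. Fix a plane embedding. Replace each vertex by a small disc and each edge by a thin rectangular band joining two discs, with the bands pairwise disjoint. The boundaries of the discs and bands form a cubic plane graph whose vertices are the corners of the bands. It is 2-connected, being built from cycles glued along edges.

Subdivide each disc arc between consecutive bands once, so that the graph is simple. Subdivide one band side on the outer face twice, and join the two new vertices to different corners of a triangle enclosing the drawing. The result $\Gamma$ is simple and 2-connected, has maximum degree three, and does not depend on $K$.

Color the discs and bands of $K$ black and all other faces white. Consider the edges of $\Gamma$ between faces of different colors. Each vertex meets zero or two of them, and the corners of the triangle meet none. They therefore form a loop family $L$.

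The components of the black set correspond to those of $K$. Each has exactly one boundary loop with black immediately inside, namely its outer boundary. By Theorem 2.4, each black component thus has exactly one marked boundary edge with a black face on its left.

Assign each disc to its vertex and each band to a fixed end of its edge. Set $z_i=1$ exactly when some marked edge has on its left a black face assigned to $i$. These bits have the required property.

It remains to check locality. Store the state of each edge of $\Gamma$ at the vertex assigned to a disc or band that it bounds. Store the triangle and its two connecting edges with the band to which they are attached. Every vertex stores boundedly many states, and adjacent edges of $\Gamma$ are stored at bounded distance. So the definitions of $L$ and $\boldsymbol z$, and all conditions at vertices of $\Gamma$, are local.

A face of $\Gamma$ may be long. For each bounded face, fix a starting edge. Store along its boundary the running count of edges pointing to that face, require these counts to lie in $\{0,1\}$, and require the last to be $1$. This enforces (C1) locally, and the counts are uniquely determined. ∎

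*Proof of Lemma 3.5.* Choose $N=2^p$ with $n<N\le2n$. For $0\le j\le p$, divide $[0,N]^2$ into squares of side $2^j$, said to have *level $j$*. Each square of positive level has four children, numbered $0$ to $3$.

We build a circuit on the lattice $(\tfrac12\mathbb Z)^2\cap(0,N)^2$, storing the point $(u,v)$ at the pixel $(\lfloor un/N\rfloor,\lfloor vn/N\rfloor)$. Each pixel stores at most $16$ points, including at least one center of a level-0 square. Neighboring points are stored at equal or adjacent pixels.

Every square $Q$ holds a bit $t(Q)$ at its center. At level $0$, each pixel feeds $z_i$ to one fixed center that it stores, and all other bits are zero. At level $j\ge1$, list the squares $Q_1,Q_2,\dots$ row by row in alternating directions, and impose

$$\rho_0=0,\qquad \rho_{s-1}+\sum_{Q'\text{ child of }Q_s}t(Q')=4\,t(Q_s)+\rho_s,\qquad\rho_s\in\{0,1,2,3\}.$$

The left side is at most $7$, so $t(Q_s)\in\{0,1\}$ and $\rho_s$ are uniquely determined. Put $k=\sum_iz_i$. By induction, the bits at level $j$ sum to $\lfloor k/4^j\rfloor$, and the last remainder is the base-4 digit of $k$ with place value $4^{j-1}$. Copy this digit back along the list to all squares of level $j$.

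Declare the top square active, and let each active square activate only the child named by its digit. Give each level-0 square the base-4 address formed by the child numbers leading to it. Since $k<4^p$, the unique active square of level $0$ has address $k$. Let $a_0,\dots,a_{n^2}$ be the activity bits at the corresponding addresses.

Finally we place the wires, each of which carries boundedly many bits. A horizontal or vertical line through a level-$j$ center has a coordinate that is an odd multiple of $2^{j-1}$. Every line thus belongs to only one level. Join consecutive squares of a list along a line of their level. Join a parent to a child first along the parent's horizontal line and then along the child's vertical line. This wire stays in the interior of the parent.

At a given point, a line of level $j$ carries only the list of that level and the parent–child wires of at most one square of level $j$ and one of level $j+1$. Each lattice point is on two lines, so it carries boundedly many bits. The circuit is acyclic, so its solution is unique. ∎

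*Proof of Lemma 4.1.* Start all coordinates at zero. The voxels with all coordinates even form a *coarse grid* of size $\lceil n/2\rceil\times\lceil n/2\rceil\times\lceil d/2\rceil$. Given a subgraph of the coarse grid, label as foreground its vertices and the midpoints of its edges. No two midpoints are adjacent, so the foreground induces a subdivision of that subgraph. It therefore suffices to construct coarse subgraphs.

Use coarse coordinates $(t,u,v)$, shifted so that $\Pi$ is a middle plane $t=0$. Each side has depth at least $n/4-1$. Put $a=2\lfloor n/40\rfloor$, $b=\max\{1,\lfloor d/40\rfloor\}$, and $m=ab$. Then $m$ is even and $m\ge nd/3200$. The terminals are the points $(0,2i,2j)$ with $0\le i<a$ and $0\le j<b$.

Any permutation $\alpha$ of row $j$ is realized by the paths

$$\begin{aligned}(0,2i,2j)&\to(i+1,2i,2j)\to(i+1,2i,2j+1)\to(i+1,2\alpha(i)+1,2j+1)\\&\to(i+1,2\alpha(i)+1,2j)\to(a+1,2\alpha(i)+1,2j)\\&\to(a+1,2\alpha(i),2j)\to(a+2,2\alpha(i),2j).\end{aligned}$$

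These paths are disjoint. In layer $2j+1$ they have different values of $t$. In layer $2j$, each path has its own even value of $u$ for $t\le a$, its own odd value, and its own even value for $t\ge a+1$. Different rows use different layers, so all rows can be permuted at once in depth $a+2$. Exchanging $u$ and $v$ permutes all columns in depth $b+2\le a+2$. The paths fit because $2a\le\lceil n/2\rceil$ and $2b\le\lceil d/2\rceil$. The latter inequality is where $d\ge3$ is used.

Every permutation of the array is a row stage, a column stage, and another row stage. Indeed, the bipartite multigraph joining the source row of each item to its target row is $a$-regular, so it has a proper edge coloring with $a$ colors. Move each item to the column given by its color, then to its target row, and then to its target column. The total depth is at most $3a+6\le n/4-1$.

In the final plane, fix a simple path through all array positions. Given $\pi$, choose a permutation that makes each block consecutive along this path. Add the segments of the path between consecutive positions of the same block. The components of the resulting subgraph correspond to the blocks of $\pi$, and it meets $\Pi$ exactly in the terminals. Use the mirror construction for $\sigma$. The union has $|\pi\vee\sigma|$ components. ∎

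*Proof of Lemma 4.2.* Applying $\Lambda$ to $x^k=\sum_jS(k,j)\,x(x-1)\cdots(x-j+1)$ gives

$$f(k)=\sum_{j=1}^kS(k,j)\,g(j)\qquad(k\ge1).\tag{A.1}$$

There are $S(|\pi\vee\sigma|,j)$ partitions with $j$ blocks that coarsen both $\pi$ and $\sigma$. Hence $M=UDU^\top$, where $U(\pi,\tau)$ indicates that $\tau$ coarsens $\pi$, and $D$ is diagonal with entries $g(|\tau|)$. When partitions are ordered by their number of blocks, $U$ is triangular with unit diagonal. So $M$ and $D$ have the same rank. ∎

*Proof of Lemma 4.3.* Choose $\beta\ge1$ with $f(k)\le\beta^{k+1}$ for all $k$. Suppose that $g$ vanishes on $(J,2J]$ for infinitely many $J$, and fix one such $J$. For $k\ge1$,

$$S(k,j)=\frac1{j!}\sum_{s=1}^j(-1)^{j-s}\binom js s^k.$$

By (A.1), there are reals $c_1,\dots,c_J$, depending on $J$, such that $f(k)=\sum_{s\le J}c_ss^k$ for $1\le k\le2J$. The polynomial

$$P_s(x)=x^{J+1}\prod_{1\le t\le J,\ t\ne s}(x-t)$$

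has all its exponents in this range, so $\Lambda(P_s)=c_sP_s(s)$. Bounding its monomials separately and using $\beta+t\le(1+\beta)t$, we obtain

$$|c_s|\,s^{J+1}(s-1)!\,(J-s)!\le\beta^{J+2}\prod_{t\ne s}(\beta+t)\le\beta^{J+2}(1+\beta)^JJ!.$$

Since $(s-1)!\,(J-s)!\ge(J-1)!/2^J$, it follows that

$$|c_s|\le\beta J\,(\beta/s)^{J+1}(2+2\beta)^J.$$

For $s\ge s_0:=4\beta(1+\beta)$, this is at most $\beta J2^{-J}$. For fixed $k$, the terms with $s\ge s_0$ therefore contribute at most $\beta J^{k+2}2^{-J}$ in absolute value to $f(k)$, and this tends to zero as $J\to\infty$.

Thus, on $k\ge1$, the function $f$ is a pointwise limit of elements of the span of the functions $k\mapsto s^k$ with integer $1\le s<s_0$. A finite-dimensional space of sequences is closed under pointwise limits. Hence $f$ is of Potts type, a contradiction. ∎

## REFERENCES

[1] M. Anselmo, D. Giammarresi, M. Madonia, and A. Restivo, *Unambiguous recognizable two-dimensional languages*, RAIRO Theor. Inform. Appl., 40 (2006), pp. 277–293.

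[2] R. J. Baxter, S. B. Kelland, and F. Y. Wu, *Equivalence of the Potts model or Whitney polynomial with an ice-type model*, J. Phys. A, 9 (1976), pp. 397–406.

[3] T. A. Dowling and R. M. Wilson, *Whitney number inequalities for geometric lattices*, Proc. Amer. Math. Soc., 47 (1975), pp. 504–512.

[4] C. M. Fortuin and P. W. Kasteleyn, *On the random-cluster model. I*, Physica, 57 (1972), pp. 536–564.

[5] A. Hajnal, W. Maass, and G. Turán, *On the communication complexity of graph properties*, in Proceedings of the 20th ACM Symposium on Theory of Computing (STOC), 1988, pp. 186–191.

[6] L. H. Kauffman, *Formal Knot Theory*, Princeton University Press, Princeton, NJ, 1983.

[7] R. W. Kenyon, J. G. Propp, and D. B. Wilson, *Trees and matchings*, Electron. J. Combin., 7 (2000), R25.

[8] A. Korman, S. Kutten, and D. Peleg, *Proof labeling schemes*, Distrib. Comput., 22 (2010), pp. 215–233.

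[9] B. Lindström, *Determinants on semilattices*, Proc. Amer. Math. Soc., 20 (1969), pp. 207–208.

[10] S. Nowozin and C. H. Lampert, *Global interactions in random field models: A potential function ensuring connectedness*, SIAM J. Imaging Sci., 3 (2010), pp. 1048–1074.

[11] V. Pasquier, *Two-dimensional critical systems labelled by Dynkin diagrams*, Nuclear Phys. B, 285 (1987), pp. 162–172.

[12] J. Propp, *Lattice Structure for Orientations of Graphs*, preprint, 1993; arXiv:math/0209005.

[13] K. Reinhardt, *On some recognizable picture-languages*, in Mathematical Foundations of Computer Science 1998, Lecture Notes in Comput. Sci. 1450, Springer, Berlin, 1998, pp. 760–770.

[14] C. Rother, P. Kohli, W. Feng, and J. Jia, *Minimizing sparse higher order energy functions of discrete variables*, in Proceedings of the IEEE Conference on Computer Vision and Pattern Recognition (CVPR), 2009.

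[15] S. Vicente, V. Kolmogorov, and C. Rother, *Graph cut based image segmentation with connectivity priors*, in Proceedings of the IEEE Conference on Computer Vision and Pattern Recognition (CVPR), 2008.

[16] Y. Wang, A. Buchanan, and S. Butenko, *On imposing connectivity constraints in integer programs*, Math. Program., 166 (2017), pp. 241–271.

[17] J. C. Williams, *A zero-one programming model for contiguous land acquisition*, Geographical Analysis, 34 (2002), pp. 330–349.

[18] Z. Zhang, *Settling Nondeterministic Communication Complexity of Graph Connectivity*, preprint, 2026; arXiv:2610.32346.
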